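# A 1.183-approximation algorithm for Min-Power Edge-Cover

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Min-Power Edge-Cover problem the input is an undirected graph with non-negative edge costs and a set $T$ of terminals. We must choose an edge set that touches every terminal. Each node pays for its most expensive chosen edge, and the total payment should be minimized. We give a deterministic polynomial time algorithm with approximation ratio $1.183$. The best ratios known before were $1.2785$ for general instances and $73/60\approx 1.217$ when $T$ is an independent set. The algorithm is a local search on a potential function, with exchanges of large but constant size. The same search gives ratio $1.457$ for Min-Power Terminal Backup, improving the ratio $3/2$.

*Keywords:* Approximation algorithms; Non-oblivious local search; Minimum power; Edge-cover; Terminal backup

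## 1. Introduction

A wireless station that transmits far enough to reach one neighbor also reaches all closer neighbors. Its energy use is therefore governed by its longest link, rather than by the sum of its links. This leads to the following objective; see [11] for a survey.

**Definition 1.1.** Let $G=(V,E)$ be an undirected graph with non-negative rational edge costs $c$, and let $F\subseteq E$. The **power** $p_F(v)$ of a node $v$ is the largest cost of an edge of $F$ at $v$, and is $0$ if there is none. The power of $F$ is $p(F)=\sum_{v\in V}p_F(v)$.

**Definition 1.2.** Given terminals $T\subseteq V$, an edge set $F$ is a **$T$-cover** if each terminal is an endnode of an edge of $F$. It is a **$T$-backup** if each terminal is connected in $(V,F)$ to another terminal.

> MIN-POWER EDGE-COVER: Given $G,c,T$, find a $T$-cover of minimum power.
>
> MIN-POWER TERMINAL BACKUP: Given $G,c,T$, find a $T$-backup of minimum power.

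We assume that the instance is feasible and write $\mathsf{opt}$ for its optimal value.

Min-Power Edge-Cover is APX-hard [7]. Kortsarz and Nutov [9] obtained ratio $3/2$. Calinescu, Kortsarz and Nutov [5] used iterative randomized rounding to get expected ratio $1.41$, and $73/60$ when $T$ is independent in $G$. Nutov, Kortsarz and Shalom [12] then gave a greedy algorithm with ratio $1.2785$ for general instances. This is still the best bound listed in the recent paper [4]. We go below $73/60$ with no assumption on $T$.

**Theorem 1.3.** *For every fixed $\eta>0$, Min-Power Edge-Cover has a deterministic polynomial time algorithm with approximation ratio $\frac{3065}{2592}+\eta$. In particular, it admits ratio $1.183$.*

The degree of the polynomial depends on $\eta$ and is very large. For unit costs, the ratio $1555/1347$ of [12] remains better than ours.

Our method also improves the ratio $3/2$ that was given in [5] for the second problem.

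**Theorem 1.4.** *For every fixed $\eta>0$, Min-Power Terminal Backup has a deterministic polynomial time algorithm with approximation ratio $\frac{629}{432}+\eta$. In particular, it admits ratio $1.457$.*

We use non-oblivious local search [8], in which moves are judged by a potential that differs from the objective. Traub and Zenklusen [13] showed that such a search can replace iterative randomized rounding for Steiner Tree. The work closest to ours in method is that of Gupta, Lee and Li [6] on weighted Set Cover. They tune the coefficients of a harmonic potential to exploit moves that erase a whole set of the current solution, and we use this idea. From [5] we take a submodular potential that weighs the edges of a star by their rank. From [12] we take the idea of paying in advance for the cheapest edge at each terminal.

There are three further ingredients.

1. We encode stars centered at terminals so that the potential stays submodular and the ratio does not increase.
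2. The gain in [6] vanishes as the bound on the set size grows. We get a gain independent of this bound, by letting some test moves cover the short edges of a large star separately.
3. We build the test moves by gluing small pieces along a graph with at most one cycle per component. This lets us use a second multi-element piece of each set of the current solution. Large exchanges are familiar from set packing, see [2].

Section 2 describes the algorithm and derives Theorem 1.3 from a bound on local optima, Lemma 2.2. Section 3 proves that lemma, and Section 4 proves Theorem 1.4.

## 2. Algorithm for Min-Power Edge-Cover (Theorem 1.3)

We describe the search in a form that serves both problems. Let $n=|T|\ge 1$. For a function $g$ on nodes we write $g(X)=\sum_{v\in X}g(v)$.

A **block** $B$ consists of a set $T_B\subseteq T$ and, for each $v\in T_B$, a **fee** $d_B(v)\ge0$ and a **height** $h_B(v)\ge 0$. Its **size** is $|T_B|$ and its **weight** is
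$$w(B)=d_B(T_B)+\max_{v\in T_B}h_B(v).$$
The **restriction** $B[X]$ is the block on $T_B\cap X$ with the same fees and heights. Empty blocks have weight $0$ and are discarded. A **partition** of $X\subseteq T$ is a collection of blocks whose sets partition $X$.

Define $z_j$ and $\phi(j)=z_1+\dots+z_j$ by $\phi(0)=0$, $z_1=1$, and
$$\phi(j-1)+z_{j-1}+6jz_j=7\qquad (j\ge2). \tag{1}$$
Thus $z_2=\frac5{12}$, $z_3=\frac{31}{108}$ and $z_4=\frac{541}{2592}$. Let
$$\psi(j)=\begin{cases}\phi(j)& 0\le j\le 7,\\[2pt] \frac17\big(6\phi(j)+\phi(7)+j-7\big)& j> 7,\end{cases}
\qquad \sigma=\frac{473}{2592},\qquad \rho=1+\sigma=\frac{3065}{2592}.$$
The following facts are verified at the end of this section.

**Lemma 2.1.** *For all $j\ge1$:*

*(i) $0<z_{j+1}\le z_j$;*

*(ii) $\psi(j+1)-\psi(j)\le 5/12$;*

*(iii) $\psi(j)\le 1+\sigma(j+1)$, or equivalently $j+\psi(j)\le\rho(j+1)$.*

For $x\ge 0$ let $N_B(x)=|\{v\in T_B:h_B(v)>x\}|$, and put
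$$\Phi(B)=d_B(T_B)+\int_0^\infty\phi(N_B(x))\,dx,\qquad 
\Psi(B)=d_B(T_B)+\int_0^\infty\psi(N_B(x))\,dx .$$
If the heights are $h_1\ge h_2\ge\cdots$, then $\Phi(B)=d_B(T_B)+\sum_jz_jh_j$. We extend $w,\Phi,\Psi$ to collections of blocks by summation. The algorithm uses the potential $\Phi$, while $\Psi$ appears only in the analysis.

Fix an integer $K\ge2$ and a rational $0<\epsilon<1/2$. Call a family $\mathcal B$ of blocks a **$K$-family** if its blocks have size at most $K$, it is closed under restriction, and every terminal lies in one of its blocks. For a partition $\mathcal P$ of $T$ and a partition $\mathcal X$ of $X\subseteq T$, let
$$\mathcal P\oplus\mathcal X=\mathcal X\cup\{A[T\setminus X]:A\in\mathcal P\}.$$
This is again a partition of $T$.

**Algorithm 1:** LOCAL-SEARCH$(\mathcal B,K,\epsilon)$

1. Set $L=\lceil K/\epsilon\rceil$ and $s=K^{L+1}$. Let $\mathcal P\subseteq\mathcal B$ be any partition of $T$ into blocks of size one.
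2. While some partition $\mathcal X\subseteq\mathcal B$ of a set of at most $s$ terminals satisfies $\Phi(\mathcal P\oplus\mathcal X)<\left(1-\frac{\epsilon}{Kn}\right)\Phi(\mathcal P)$, set $\mathcal P\leftarrow\mathcal P\oplus\mathcal X$.
3. Return $\mathcal P$.

An iteration examines at most $(|\mathcal B|+1)^s$ candidates. Since $\Phi\ge w$, a positive potential is at least the smallest positive fee or height in $\mathcal B$. The initial potential is at most $2n$ times the largest fee or height. So for fixed $K$ and $\epsilon$ the running time is polynomial in the encoding length of $\mathcal B$.

Our main technical statement, proved in Section 3, is the following.

**Lemma 2.2.** *Let $\mathcal P$ be the output of Algorithm 1 on a $K$-family $\mathcal B$. Then $(1-2\epsilon)\,w(\mathcal P)\le\Psi(\mathcal O)$ for every partition $\mathcal O\subseteq\mathcal B$ of $T$.*

We now define the blocks for Min-Power Edge-Cover. For $v\in T$ let $q(v)$ be the minimum cost of an edge at $v$, and let $q(v)=0$ for $v\notin T$. The **excess** of an edge set $F$ is
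$$\mathrm{ex}(F)=\sum_{v\in V}\max\{p_F(v)-q(v),0\}.$$

A **star** $R$ consists of a center $r$ and edges $rv_1,\dots,rv_\ell$, where $\ell\ge1$ and the leaves $v_i$ are distinct terminals. Let $c_i=c(rv_i)$, with $c_1\ge\dots\ge c_\ell$, and let $a=q(r)$. Then $a\le c_\ell$ and $p(R)=c_1+\sum_ic_i$. The star gives one or two blocks.

- The block $B_R$ is on the leaves, with $d(v_i)=c_i$ and $h(v_i)=c_i-a$.
- If $r\in T$, the block $B'_R$ is on all the nodes of $R$. It agrees with $B_R$ on $v_2,\dots,v_\ell$, and has
$$d(r)=h(r)=a,\qquad h(v_1)=\max\{c_1-a,\,a\},\qquad d(v_1)=2c_1-a-h(v_1).$$

All these numbers are non-negative. Fix an integer $k\ge2$, and let $\mathcal B_k$ consist of all restrictions of the blocks of stars with at most $k$ leaves. This is a $(k+1)$-family, and it can be listed in polynomial time.

**Lemma 2.3.** *Given a partition $\mathcal P\subseteq\mathcal B_k$ of $T$, one can find in polynomial time a $T$-cover $F$ with $p(F)\le w(\mathcal P)$.*

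*Proof.* Let $A\in\mathcal P$ be a restriction of $B_R$ or of $B'_R$. We find an edge set $F_A$ that covers $T_A$ and satisfies $q(T_A)+\mathrm{ex}(F_A)\le w(A)$.

If $T_A=\{r\}$, take a cheapest edge at $r$. Its excess is at most $a$, while $q(T_A)=a$ and $w(A)=2a$.

Otherwise let $I=\{i:v_i\in T_A\}$ and $F_A=\{rv_i:i\in I\}$. Writing $[\cdot]$ for the indicator of a condition, we have
$$q(T_A)+\mathrm{ex}(F_A)=\sum_{i\in I}c_i+\max_{i\in I}(c_i-a)+a\,[r\in T_A].$$
If $A$ comes from $B_R$, or if $1\notin I$, this is at most $w(A)$ by definition. In the remaining case $v_1$ has the largest height in $A$, and $d(v_1)+h(v_1)=c_1+(c_1-a)$. So the expression equals $w(A)$.

The union $F$ of the sets $F_A$ is a $T$-cover, and $p(F)\le q(T)+\sum_A\mathrm{ex}(F_A)\le w(\mathcal P)$. □

**Lemma 2.4.** *Let $R$ be a star with at most $k$ leaves. Then $\Psi(B_R)\le\rho\, p(R)$. If the center of $R$ is a terminal, then the node set of $R$ has a partition $\mathcal O_R\subseteq\mathcal B_k$ with $\Psi(\mathcal O_R)\le\rho\, p(R)$.*

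*Proof.* Let $h_i=c_i-a$ and $N=N_{B_R}$. The fees of $B_R$ sum to $\ell a+\int_0^{h_1}N(x)\,dx$. By Lemma 2.1(iii),
$$\Psi(B_R)\le \ell a+\rho\int_0^{h_1}(N(x)+1)\,dx=\ell a+\rho\big(p(R)-(\ell+1)a\big). \tag{2}$$
This gives the first claim.

Now let $r\in T$ and $b=\max\{a-h_1,0\}$. Passing from $B_R$ to $B'_R$ raises the sum of the fees by $a-b$. It changes $N(x)$ as follows.

- For $x<a-b$, the value $N(x)$ is positive and grows by one.
- For $a-b\le x<a$, it goes from $0$ to $2$.
- For $x\ge a$, it is unchanged.

By Lemma 2.1(ii) and $\psi(2)=17/12$,
$$\Psi(B'_R)-\Psi(B_R)\le (a-b)+\tfrac5{12}(a-b)+\tfrac{17}{12}b=\tfrac{17}{12}a. \tag{3}$$
If $\ell\ge2$, then (2), (3) and $3\sigma>5/12$ give
$$\Psi(B'_R)\le\rho\,p(R)+\big(\tfrac5{12}-\sigma(\ell+1)\big)a\le\rho\,p(R),$$
and we take $\mathcal O_R=\{B'_R\}$.

If $\ell=1$, then $R$ is an edge between two terminals and $p(R)=2c_1$. Name its ends so that $a=q(r)\le q(v_1)$. Note that $\Psi(B_R)=2c_1-a$.

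- If $a\le\frac56c_1$, take $\{B'_R\}$. By (3) its value is at most $2c_1+\frac5{12}a\le\frac{169}{72}c_1$.
- If $a>\frac56c_1$, take $B_R$ and the block $B_{\bar R}$, where $\bar R$ is the same edge with center $v_1$. Their total value is $4c_1-q(r)-q(v_1)\le\frac73c_1$.

Both bounds are at most $2.35\,c_1\le\rho\,p(R)$. □

The splitting step in the next proof follows the $k$-restricted covers of [9].

**Lemma 2.5.** *There is a partition $\mathcal O\subseteq\mathcal B_k$ of $T$ with $\Psi(\mathcal O)\le\rho\,(1+1/k)\,\mathsf{opt}$.*

*Proof.* Take an optimal $T$-cover that is inclusion-minimal. Each of its edges has an end that is a terminal of degree one. Hence it is a union of node-disjoint stars.

Split the edges of each star $R$, in non-increasing order of cost, into groups of $k$, with the last group possibly smaller. Each group is a star. The largest cost in any group after the first is at most the average cost in the preceding group. So the powers of the groups sum to at most $p(R)+\frac1k\sum_i c_i\le(1+1/k)\,p(R)$.

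If the center of $R$ is a terminal, apply the second part of Lemma 2.4 to the first group. Apply the first part to all remaining groups. The resulting blocks partition $T$. □

To prove Theorem 1.3, run Algorithm 1 on $\mathcal B_k$ and convert its output by Lemma 2.3. By Lemmas 2.2 and 2.5, the $T$-cover $F$ obtained satisfies
$$p(F)\le\rho\cdot\frac{1+1/k}{1-2\epsilon}\cdot\mathsf{opt}.$$
The factor tends to $\rho<1.1825$ as $k\to\infty$ and $\epsilon\to0$. It is below $1.183$ for $k=1/\epsilon=10^4$. We still have to prove Lemmas 2.1 and 2.2.

*Proof of Lemma 2.1.* Subtracting consecutive instances of (1) gives
$$z_{j+1}=\frac{(6j-2)z_j+z_{j-1}}{6j+6}\qquad(j\ge2). \tag{4}$$
So all $z_j$ are positive, and $z_{j+1}\ge z_j/2$ for $j\ge2$. Together with $z_2=5/12$, this gives $z_{j-1}\le8z_j$ for all $j\ge2$. Substituting in (4) proves (i).

The coefficients in (4) are positive, so iterating it and rounding up at each step yields upper bounds:

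| $j$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|
| $z_j\le$ | .4167 | .2871 | .2088 | .1627 | .1324 | .1111 | .0954 | .0834 |

| $j$ | 10 | 11 | 12 | 13 | 14 | 15 | 16 |
|---|---|---|---|---|---|---|---|
| $z_j\le$ | .0739 | .0663 | .0600 | .0547 | .0503 | .0465 | .0432 |

The increment $\psi(j)-\psi(j-1)$ is $z_j\le5/12$ for $2\le j\le7$. For $j\ge8$ it is $(6z_j+1)/7<0.23$. This proves (ii).

For (iii) let $D(j)=\psi(j)-1-\sigma(j+1)$. Since $\phi(4)=4957/2592$, we have $D(4)=0$. Since $z_4>\sigma>z_5$, part (i) gives $D(j)\le0$ for $1\le j\le7$.

From $\phi(7)\le2.3188$ and $\sigma>0.1824$ we get $D(7)\le-0.1404$. For $j\ge8$,
$$D(j)-D(j-1)=\tfrac17(6z_j+1)-\sigma\le\tfrac67(z_j-0.046).$$
The right side is negative for $j\ge16$. The table entries for $8\le j\le15$ all exceed $0.046$, and their sum is $0.5305$. Thus for all $j\ge8$,
$$D(j)\le-0.1404+\tfrac67(0.5305-8\cdot0.046)<0. \qquad\square$$

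## 3. Proof of Lemma 2.2

A set function $g$ is **submodular** if $g(X)+g(Y)\ge g(X\cup Y)+g(X\cap Y)$ for all $X,Y$. We need a standard uncrossing fact, cf. [10].

**Lemma 3.1.** *Let $g$ be submodular with $g(\emptyset)=0$. Let $X_1,\dots,X_m$ be sets, and let $Y_t$ be the set of elements that lie in at least $t$ of them. Then $\sum_ig(X_i)\ge\sum_{t\ge1}g(Y_t)$.*

*Proof.* While two of the sets are incomparable, replace them by their union and intersection. This preserves every $Y_t$, does not increase $\sum_i g(X_i)$, and strictly increases $\sum_i|X_i|^2$. The process ends with a chain, which must be $Y_1\supseteq\dots\supseteq Y_m$. □

Let $\mathcal P$ and $\mathcal O$ be as in Lemma 2.2. For $X\subseteq T$ define
$$\alpha(X)=\sum_{O\in\mathcal O}\Phi(O[X]),\qquad 
\beta(X)=\sum_{A\in\mathcal P}\big(\Phi(A[T\setminus X])-\Phi(A)\big).$$
By Lemma 2.1(i), $\phi$ is increasing and concave. So $X\mapsto\phi(|X\cap U|)$ is non-decreasing and submodular for any fixed $U$. Integrating and adding the fees shows the same for $X\mapsto\Phi(B[X])$, for any block $B$. Hence $\alpha$ and $\beta$ are submodular, both vanish on $\emptyset$, and $\alpha$ is non-decreasing.

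For $v\in T$ let $\mu(v)=w(A)$, where $A$ is the block of $\mathcal P$ that contains $v$. Then $\mu(T)\le K\,w(\mathcal P)$. By submodularity, for $v\in X$,
$$\beta(X\setminus\{v\})-\beta(X)\le\Phi(A[\{v\}])=d_A(v)+h_A(v)\le\mu(v). \tag{5}$$

The exchange $\mathcal X=\{O[X]:O\in\mathcal O\}$ changes the potential of $\mathcal P$ by exactly $\alpha(X)+\beta(X)$. Also $\Phi(\mathcal P)\le K\,w(\mathcal P)$, since $\phi(j)\le j$. As the algorithm stopped at $\mathcal P$,
$$\alpha(X)+\beta(X)\ge-\frac{\epsilon}{n}\,w(\mathcal P)\qquad\text{whenever }|X|\le s. \tag{6}$$

We first express $\Psi(\mathcal O)$ and $w(\mathcal P)$ as sums of values of $\alpha$ and $\beta$. We then regroup these sums so that (6) applies.

### 3.1. Splitting blocks into pieces

A **piece** is a non-empty set of terminals, one of which is its **root**. We define two lists of pieces. Copies of a set count as different pieces.

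The **$\mathcal O$-pieces** come from the blocks $O\in\mathcal O$. Let $v_1,\dots,v_\ell$ be the terminals of $O$ in non-increasing order of height.

- If $\ell\le7$, take seven copies of $T_O$, rooted so that each $v_i$ is the root of at least one copy.
- If $\ell>7$, take six copies of $T_O$ with roots $v_1,\dots,v_6$, the set $\{v_1,\dots,v_7\}$ with root $v_7$, and the singletons $\{v_8\},\dots,\{v_\ell\}$.

The **$\mathcal P$-pieces** come from the blocks $A\in\mathcal P$. Let $u_1,\dots,u_\ell$ be the terminals of $A$ in non-increasing order of height.

- If $\ell=1$, take seven copies of $\{u_1\}$.
- If $\ell\ge2$, take $T_A$ with root $u_1$ and $\{u_1,u_2\}$ with root $u_2$. Add five copies each of $\{u_1\}$ and $\{u_2\}$, and six copies of $\{u_i\}$ for each $i\ge3$.

Every terminal lies in exactly seven pieces of each list. It is the root of at least one $\mathcal O$-piece, and it is a non-root member of at most one $\mathcal P$-piece.

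**Lemma 3.2.** *The sum of $\alpha$ over the $\mathcal O$-pieces is $7\Psi(\mathcal O)$. The sum of $\beta$ over the $\mathcal P$-pieces is $-7w(\mathcal P)$.*

*Proof.* Each piece lies within one block of its partition, and each fee is counted seven times. So it suffices to compare the integrands for one block at one level $x$. Suppose that exactly $j\ge1$ terminals of the block have height above $x$. These are its first $j$ terminals.

For a block of $\mathcal O$, the pieces contribute $7\phi(j)$ if $j\le7$, and $6\phi(j)+\phi(7)+(j-7)$ otherwise. In both cases this is $7\psi(j)$.

For a block $A\in\mathcal P$, a piece that contains $i$ of the first $j$ terminals contributes $\phi(j)-\phi(j-i)$ to $-\beta$. If $j=1$, each of the seven pieces containing $u_1$ contributes $1$. If $j\ge2$, the whole block, the pair and the singletons together contribute
$$\phi(j)+(z_j+z_{j-1})+(6j-2)z_j=\phi(j-1)+z_{j-1}+6jz_j=7,$$
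by (1). So the integral is seven times the largest height in $A$. □

### 3.2. Assembling pieces into exchanges

Build a bipartite multigraph $H$ whose nodes are the pieces. For each terminal $v$, add a perfect matching between the seven $\mathcal O$-pieces and the seven $\mathcal P$-pieces that contain $v$, and give these edges the **label** $v$. If $v$ is a non-root member of some $\mathcal P$-piece, match that piece to an $\mathcal O$-piece rooted at $v$. The rest of the matching is arbitrary.

A piece has exactly one incident edge for each of its members. So $H$ has $7n$ edges and maximum degree at most $K$. Let each edge have the $\mu$-value of its label.

**Lemma 3.3.** *There is a set $Z$ of edges of total $\mu$-value at most $7\epsilon\, w(\mathcal P)$ such that every component of $H\setminus Z$ has at most $s$ edges.*

*Proof.* By construction, the label of each edge is the root of at least one of its two ends. Assign the edge to such an end. A piece receives at most one edge, since only one of its edges is labelled by its root. Thus no component of $H$ has more edges than nodes. Each component is therefore a spanning tree plus at most one further edge.

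We now use shifting, as in [3]. Hang each of these spanning trees from an arbitrary node, and define the depth of a tree edge as the depth of its lower end. Divide the tree edges into $L$ classes by depth modulo $L$. Let $Z$ be the class of least total $\mu$-value. This value is at most
$$7\mu(T)/L\le7K\,w(\mathcal P)/L\le7\epsilon\,w(\mathcal P).$$

Deleting $Z$ breaks each tree into subtrees of height at most $L-1$, each with at most $K^L$ nodes. The further edge joins at most two of them. So a component of $H\setminus Z$ has at most $2K^L$ nodes, and hence at most $K^{L+1}=s$ edges. □

For each edge of $Z$, delete its label from both of its end pieces. Call the resulting sets **trimmed pieces**; they may be empty. Let $S$ be the sum of $\alpha$ over the trimmed $\mathcal O$-pieces plus the sum of $\beta$ over the trimmed $\mathcal P$-pieces. Trimming does not increase $\alpha$, and its effect on $\beta$ is bounded by (5). By Lemmas 3.2 and 3.3,
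$$S\le7\Psi(\mathcal O)-7w(\mathcal P)+7\epsilon\,w(\mathcal P). \tag{7}$$

For a lower bound, consider a component $C$ of $H\setminus Z$, with $m_C\le s$ edges. Let $Y_t$ be the set of terminals that label at least $t$ edges of $C$. Then $|Y_t|\le s$, and at most $m_C$ of these sets are non-empty.

A trimmed piece is exactly the set of labels on its remaining edges, and these labels are distinct. So a terminal that labels $i$ edges of $C$ lies in exactly $i$ trimmed $\mathcal O$-pieces of $C$ and in exactly $i$ trimmed $\mathcal P$-pieces of $C$. We may therefore apply Lemma 3.1 to $\alpha$ and to $\beta$ with the same sets $Y_t$. By (6), the contribution of $C$ to $S$ is at least
$$\sum_{t\ge1}\big(\alpha(Y_t)+\beta(Y_t)\big)\ge-m_C\cdot\frac{\epsilon}{n}\,w(\mathcal P).$$
Since $\sum_Cm_C\le7n$, we get $S\ge-7\epsilon\,w(\mathcal P)$. Together with (7), this gives $(1-2\epsilon)w(\mathcal P)\le\Psi(\mathcal O)$. Lemma 2.2 follows, and with it Theorem 1.3.

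## 4. Min-Power Terminal Backup (Theorem 1.4)

Only the family of blocks changes. As in [5], attach a new leaf to each terminal by an edge of cost $0$, and make this leaf the terminal instead.

An inclusion-minimal $T$-backup is then a forest whose leaves are exactly the terminals. A component has at most one node of degree three or more, since otherwise an edge between two such nodes could be deleted. Thus each component is a **spider**: a union of at least two paths, called legs, that lead from terminals to a non-terminal center and are otherwise disjoint (cf. [5, Proposition 5.2]).

A **fan** is given by a center $r\notin T$, distinct terminals $t_1,\dots,t_\ell$ with $\ell\ge2$, and edges $e_1,\dots,e_\ell$ at $r$, such that some $t_ir$-path ends with $e_i$. Let $P_i$ be such a path of minimum power. A minimum power path between two given nodes can be found in polynomial time [1], and we obtain $P_i$ by first deleting the other edges at $r$.

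Put $c_i=c(e_i)$, $\bar c=\max_ic_i$ and $a_i=p(P_i)-c_i$. Note that $a_i\ge c_i$. The union of the paths $P_i$, $i\in I$, has power at most $\sum_{i\in I}a_i+\max_{i\in I}c_i$. The **value** of the fan is $\pi=\sum_ia_i+\bar c$.

Number the terminals so that $a_1\le\dots\le a_\ell$. The block $B$ of the fan is defined by
$$d(t_i)=0,\quad h(t_i)=a_1+a_2+\bar c\qquad(i=1,2),$$
$$d(t_i)=a_i,\quad h(t_i)=a_1+\max\{c_1,c_i\}\qquad(i\ge3).$$
Then $w(B)=\pi$.

Let $\emptyset\ne X\subseteq T_B$. If $X$ meets $\{t_1,t_2\}$, take the paths of $X\cup\{t_1,t_2\}$, and otherwise take the paths of $X\cup\{t_1\}$. Their union connects each member of $X$ to another terminal and has power at most $w(B[X])$. Since power is subadditive, any partition $\mathcal P$ of $T$ into restrictions of such blocks yields a $T$-backup of power at most $w(\mathcal P)$.

**Lemma 4.1.** *The block $B$ of a fan of value $\pi$ satisfies $\Psi(B)\le\frac{629}{432}\pi$.*

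*Proof.* Let $\tau=\frac{197}{432}>\frac5{12}$ and $\gamma(j)=\psi(j)-1$. By Lemma 2.1(ii), $\gamma(j)\le\frac5{12}(j-1)$. We have $N_B=\ell$ on $[0,a_1)$, and $N_B=2$ on $[a_1+\bar c,\ a_1+\bar c+a_2)$. Therefore $\Psi(B)-\pi=\int_0^\infty g(x)\,dx$ and $\pi=\int_0^\infty m(x)\,dx$, where
$$g(x)=\gamma(\ell)\,[x<a_1]+\tfrac5{12}\,[x<a_2]+\gamma(N_B(a_1+x))\,[x<\bar c],$$
$$m(x)=|\{i:a_i>x\}|+[x<\bar c].$$
It suffices to check that $g(x)\le\tau\, m(x)$ for every $x$. We use that $\gamma$ is increasing.

1. Let $x<a_1$ and $x<\bar c$. Then $m=\ell+1$ and $g\le2\gamma(\ell)+\frac5{12}$. For $\ell=2$ this bound is $\frac54<3\tau$, and for $\ell=3$ it is $\frac{197}{108}=4\tau$. For $\ell\ge4$, Lemma 2.1(iii) bounds it by $(2\sigma+\frac1{12})(\ell+1)<\tau(\ell+1)$.
2. Let $\bar c\le x<a_1$. Then $m=\ell$ and $g\le\frac5{12}\ell$.
3. Let $a_1\le x<a_2$. If $x<\bar c$, then $m=\ell$ and $g\le\frac5{12}\ell$. Otherwise $m\ge1$ and $g=\frac5{12}$.
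4. Let $x\ge a_2$. If $x\ge\bar c$, then $g=0$. Otherwise $x\ge c_1$ and $c_i\le a_i$ give $N_B(a_1+x)\le2+|\{i:a_i>x\}|=m+1$. So $g\le\frac5{12}m$. □

Fix $k\ge2$, and let $\mathcal B$ consist of all restrictions of the blocks of fans with at most $2k$ terminals. This family can be listed in polynomial time.

Take an optimal $T$-backup that is inclusion-minimal. In each spider with more than $2k$ legs, order the legs by non-increasing cost of the edge at the center. Split them into consecutive groups of $k$, adding any leftover legs to the last group. Every other spider forms a single group. As in Lemma 2.5, the powers of the groups sum to at most $(1+1/k)\,\mathsf{opt}$.

Each group defines a fan, with the same center, terminals and last edges, whose value is at most the power of the group. The blocks of these fans form a partition $\mathcal O\subseteq\mathcal B$ of $T$. In particular, $\mathcal B$ is a $2k$-family. By Lemmas 2.2 and 4.1, Algorithm 1 applied to $\mathcal B$ yields a $T$-backup of power at most
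$$\frac{\Psi(\mathcal O)}{1-2\epsilon}\le\frac{629}{432}\cdot\frac{1+1/k}{1-2\epsilon}\cdot\mathsf{opt}.$$
The factor tends to $629/432$ as $k\to\infty$ and $\epsilon\to0$, and is below $1.457$ for $k=1/\epsilon=10^4$. This proves Theorem 1.4.
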